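\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zin}{Z^{\mathrm{in}}}
\newcommand{\Zout}{Z^{\mathrm{out}}}

\begin{document}

\title[]{Stochastic Neighbor Embedding \\ packs crowded clusters optimally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic Neighbor Embedding is known to keep well-separated clusters apart. We ask where it puts them, and find that it solves the sphere packing problem. For every input consisting of many well-separated clusters of equal size at least $d+2$, almost every cluster of an optimal embedding into $\R^d$ either retains the effective separation of the input or lies in the middle of an asymptotically densest packing of equal balls. For $d=2,8,24$ this packing is locally the hexagonal, $E_8$ or Leech lattice. Such packings must appear once the spectral gap of the $n$ clusters is well above $n^{-2/d}$. They contain a positive proportion of the clusters of a grid of dimension larger than $d$, and almost all clusters of a high-dimensional Gaussian mixture.
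\end{abstract}

\maketitle

\section{Introduction and main result}

\subsection{Introduction.}
Stochastic Neighbor Embedding (SNE) \cite{HR} is the ancestor of t-SNE \cite{MH} and of many other visualization methods. Shaham and Steinerberger \cite{SS} proved that its global minimizers keep well-separated clusters apart, in an averaged sense. They remarked that the functional resembles the classical energies of point configurations, and their proof compares the minimizer with an embedding that puts the clusters on a lattice. This suggests a question: \emph{how does the minimizer itself arrange the clusters?} We show that wherever SNE has to push clusters together, their local arrangement is, with few exceptions, a densest sphere packing, whatever the data may be.

Later theory has dealt with other aspects of the picture. The early iterations of t-SNE separate clusters \cite{LS,AHK,CM}, its output can misrepresent the input \cite{BSV,LM}, and there are large-data limits \cite{AF,MP,CHMP}. In particular, \cite{CHMP} derives a continuum energy for symmetric SNE and relates it to the crowding of clusters described in \cite{MH}. As far as we know, none of this work determines how neighboring clusters are arranged.

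The closest results concern other losses: the Tammes problem governs limiting cases of contrastive learning \cite{RCSJ} and of neural collapse \cite{J}. In these limits the classes are confined to a sphere and the objective involves no distances between input classes. It is also an old observation that Gaussian particles at low density behave like hard spheres \cite{St}. That idea is enough for equidistant clusters, where it leads to the packings of least second moment of \cite{GS}. For a general input, however, the clusters attract each other through an irregular weighted graph, and neither the minimal loss nor the shape of the embedding can be computed. Our main result needs no information about that graph.

\subsection{SNE and the setup}
We use the model of \cite{SS}. The data consist of $n$ clusters $B_1,\dots,B_n\subset\R^D$, each with $a$ points and diameter at most $1$, whose mutual distances satisfy
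$$\delta_{ij}:=\operatorname{dist}(B_i,B_j)\geq\sqrt{5\log n}.$$
An embedding assigns a point $\psi_x\in\R^d$ to each data point $x$. Its loss is
$$L(\psi)=-\sum_{x}\sum_{x'\neq x}p(x,x')\log q(x,x'),$$
where
$$p(x,x')=\frac{e^{-\|x-x'\|^2}}{\sum_{x''\neq x}e^{-\|x-x''\|^2}}\qquad\text{and}\qquad q(x,x')=\frac{e^{-\|\psi_x-\psi_{x'}\|^2}}{\sum_{x''\neq x}e^{-\|\psi_x-\psi_{x''}\|^2}}.$$
Throughout, $n$ is sufficiently large in terms of $d$, and $a\geq d+2$. (A smaller cluster can be drawn as a regular simplex of any size without changing the relative values of $q$ inside it.) The letter $C$ denotes constants that depend only on $d$ and may change from line to line.

The affinities between clusters and the \emph{effective separation} $h>0$ are defined by
$$w_{ij}=\frac1a\sum_{x\in B_i,\,x'\in B_j}\big(p(x,x')+p(x',x)\big),\qquad w_i=\sum_{j\neq i}w_{ij},\qquad w=\max_i w_i=e^{-h^2}.$$
If $c=\min\delta_{ij}$, then $\sqrt{c^2-\log(12n)}\leq h\leq c+2$, and $h=c+O(1)$ when $D$ is fixed; see \eqref{eq:p} below. Given an embedding, the \emph{center} $y_i$ is the mean of $\psi$ over $B_i$, and $r_i=\min_{j\neq i}\|y_i-y_j\|$. The following preliminary fact allows us to speak of the position of a cluster.

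\begin{proposition}\label{prop:loc}
The loss has a global minimizer. In every global minimizer, for all $i$ and all $x\in B_i$,
$$\|\psi_x-y_i\|\leq C\qquad\text{and}\qquad r_i\geq r_*-C,\qquad\text{where}\quad r_*=\sqrt{h^2-\tfrac2d\log n}.$$
\end{proposition}

The most interesting regime is $h\asymp\sqrt{\log n}$. There $r_*$ is smaller than $h$ by a constant factor, so clusters may be drawn substantially closer together than they are in the input.

\subsection{Packing density of an embedding.}
Let $\Delta$ be the largest density of a packing of equal balls in $\R^d$. Then $\theta=\Delta/|B(0,1/2)|$ is the largest number of points per unit volume in a $1$-separated set. Fix an integer $M\geq2$. To measure the arrangement near cluster $i$, take the $M$ centers closest to $y_i$, including $y_i$ and breaking ties arbitrarily. Let $\ell_i$ be their largest distance from $y_i$, let $\rho_i$ be the smallest distance between two of them, and put
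$$\varphi_M(i)=M\Big(\frac{\rho_i}{2\ell_i}\Big)^d.$$
This is the total volume of $M$ disjoint balls of radius $\rho_i/2$, divided by the volume of the ball $B(y_i,\ell_i)$ that contains their centers. A classical estimate shows that it cannot be much larger than $\Delta$.

\begin{lem}
The largest cardinality of a $\rho$-separated subset of a bounded Borel set $U\subset\R^d$ lies between $\theta\rho^{-d}|U|$ and $\theta\rho^{-d}|U+B(0,\rho)|$. In particular, for $M>2^d$ and any distinct centers,
$$\varphi_M(i)\leq\Delta\,(1-2M^{-1/d})^{-d}.$$
\end{lem}

We call cluster $i$ \emph{close-packed} if $\varphi_M(i)\geq(1-\varepsilon)\Delta$, and \emph{loose} otherwise. The parameters may be chosen freely subject to
\begin{equation}\label{eq:adm}
M\leq e^{h}\qquad\text{and}\qquad C_0\big(M^{-1/d}+h^{-1}\big)\leq\varepsilon<1,
\end{equation}
where $C_0=C_0(d)$ is specified in the proof. For instance, $M=\lceil h^d\rceil$ and $\varepsilon=2C_0/h$ are allowed, so that $M\to\infty$ and $\varepsilon\to0$ as $n\to\infty$.

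\subsection{Main result}
Apart from a vanishing proportion, the clusters that lose separation are close-packed.

\begin{theorem}[Crowded clusters are optimally packed]\label{thm:main}
For every input as above and every global minimizer of the SNE loss,
$$\frac1n\sum_{i\ \mathrm{loose}}e^{-r_i^2}\leq e^{-h^2+Ch}.$$
In particular, with at most $ne^{-h}$ exceptions, every cluster is either close-packed or at distance at least $h-C$ from all other clusters.
\end{theorem}

The constants do not depend on $a$, on $D$, or on the shapes and positions of the clusters. The theorem holds in every output dimension, including those in which $\Delta$ is unknown. Different parts of one embedding may be packed with different spacings. One can read the result as a microscopic version of a rule from models of congestion \cite{MRS}, where pressure is present only at maximal density. Here no density constraint is imposed, and the maximal density turns out to be the sphere packing constant.

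Where the optimal packing is rigid, density determines structure. Let $\Lambda_2,\Lambda_8,\Lambda_{24}$ be the hexagonal, $E_8$ and Leech lattices, scaled to minimal distance $1$. The next statement is a qualitative form of known stability results (see \cite{BRR} and its references). We include a short derivation from \cite{FT,V,CKMRV}.

\begin{proposition}\label{prop:lattice}
Let $d\in\{2,8,24\}$ and $\eta>0$. There is $\varepsilon>0$ with the following property. Let $X$ be a $\rho$-separated set of $M\geq1/\varepsilon$ points in a ball of radius $\ell$, with $M(\rho/2\ell)^d\geq(1-\varepsilon)\Delta$. Then for all but $\eta M$ points $z\in X$ there is a congruent copy $X'$ of $\rho\Lambda_d$ such that every point of $X$ or $X'$ in $B(z,\rho/\eta)$ is within $\eta\rho$ of the other set.
\end{proposition}

In a planar SNE plot, most of the $M$ clusters around a close-packed cluster therefore see a hexagonal lattice.

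\subsection{When crowding occurs}
It remains to decide which inputs produce close-packed clusters. For $z\in(\R^d)^n$ with mean $\bar z$, define the energy $E$ and the spectral gap $\gamma$ by
$$E(z)=\sum_{i<j}w_{ij}\|z_i-z_j\|^2,\qquad\gamma=\min_{z\ \mathrm{nonconstant}}\frac{E(z)}{w\sum_i\|z_i-\bar z\|^2}.$$

\begin{theorem}\label{thm:gap}
The following hold for every global minimizer.
\begin{enumerate}[(i)]
\item If $\gamma\geq e^{Ch}n^{-2/d}$, then at least $e^{-Ch}\gamma n$ clusters are close-packed.
\item If $\gamma\to1$ as $n\to\infty$, then all but $o(n)$ centers lie in a ball of radius
$$(1+o(1))\,\frac{r_*}{2}\Big(\frac n\Delta\Big)^{1/d}.$$
Being $(r_*-C)$-separated, they form an asymptotically densest packing of this ball. For fixed $M$ and $\varepsilon$, all but $o(n)$ clusters are close-packed.
\end{enumerate}
\end{theorem}

When $h\asymp\sqrt{\log n}$, the factors $e^{\pm Ch}$ are $n^{o(1)}$.

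\medskip
\textit{Example.} Fix $\kappa>5$. Draw $n$ means from $N(0,\frac{\kappa\log n}{2D}I_D)$, and draw $a$ points around each with covariance $\frac1{4D}I_D$. Suppose $D\gg(\log n)^2\log(an)$. By $\chi^2$ concentration, with high probability all squared distances are $\frac12+o(1)$ within clusters and $\kappa\log n+\frac12+o(1)$ between clusters. The $w_{ij}$ then agree up to a factor $1+o(1)$, so $\gamma\to1$. The optimal planar embedding of this Gaussian mixture is a round disk in which almost every cluster sees a hexagonal lattice. In $\R^8$ almost every cluster sees $E_8$, and in $\R^{24}$ the Leech lattice.

\medskip
For low-dimensional data, consider a \emph{grid input}: $D$ and $\kappa>5$ are fixed, $n=N^D$, and for each $i\in\{1,\dots,N\}^D$ the cluster $B_i$ lies within $1/\log n$ of the point $i\sqrt{\kappa\log n}$. Here $\gamma\asymp n^{-2/D}$, by \eqref{eq:gridE} below. If $D=d\geq2$, the identity map has $q=p$ and is therefore a global minimizer. Since the cubic lattice is not a densest packing, no cluster is close-packed when $\varepsilon$ is small. Thus the exponent $2/d$ in Theorem \ref{thm:gap} is sharp for $d\geq2$. One additional input dimension changes the outcome.

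\begin{theorem}\label{thm:grid}
For a grid input with $D>d$ there is $\alpha=\alpha(d,D,\kappa)>0$ such that, for all large $n$, at least $\alpha n$ clusters of every global minimizer are close-packed.
\end{theorem}

So when SNE draws a three-dimensional cubic grid in the plane, a positive proportion of the clusters see a hexagonal lattice.

\subsection{Open questions.}
We do not know whether the proportion in Theorem \ref{thm:grid} tends to $1$, or how large the defect-free patches of lattice are. Our results concern global minimizers, and the proof moves clusters over long distances. Gradient descent may well stop at a disordered packing, and it would be interesting to know its density. Finally, we use that the Gaussian kernel drops by an unbounded factor when a large distance grows by a constant. The kernel of t-SNE does not, and there we would expect minimizers of a Riesz energy to take the place of densest packings.

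\section{Proofs}

\subsection{Proof of the Lemma}
\begin{proof}
We may take $\rho=1$. Let $P$ be a uniformly random translate of a periodic $1$-separated set with $\theta'$ points per unit volume, where $\theta'$ is arbitrarily close to $\theta$. The expected number of its points in $U$ is $\theta'|U|$, which gives the lower bound.

Now let $X\subset U$ be $1$-separated and put $U'=U+B(0,1)$. Take a lattice $\Gamma$ so coarse that the translates of $U'$ are disjoint, and replace the points of $P$ in $U'+\Gamma$ by $X+\Gamma$. The new set is $1$-separated, so its expected density $\theta'+(\#X-\theta'|U'|)/\operatorname{covol}\Gamma$ is at most $\theta$. Letting $\theta'\to\theta$ gives the upper bound. For a ball of radius $\ell$ the two bounds read $\Delta(2\ell/\rho)^d$ and $\Delta(2\ell/\rho+2)^d$, and the last assertion follows.
\end{proof}

\subsection{Localization of the clusters}\label{sec:loc}
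This subsection and the next prove Proposition \ref{prop:loc}. As in \cite{SS}, the denominator of $p$ lies between $a/6$ and $2a$. Hence, for distinct $x\in B_i$ and $x'\in B_j$,
\begin{equation}\label{eq:p}
\frac1{6a}\leq p(x,x')\leq\frac6a\quad(i=j),\qquad\frac{e^{-(\delta_{ij}+2)^2}}{2a}\leq p(x,x')\leq\frac{6e^{-\delta_{ij}^2}}{a}\quad(i\neq j).
\end{equation}
In particular $e^{-h^2}\leq12n^{-4}$. Write the denominator of $q(x,\cdot)$ as $Z_x=\Zin_x+\Zout_x$, the contributions of the cluster of $x$ and of the other clusters. Then $L=\sum_iL_i+a(A+R)$, where
$$L_i=\sum_{x\in B_i}\Big(\sum_{x'\in B_i\setminus\{x\}}p(x,x')\|\psi_x-\psi_{x'}\|^2+\log\Zin_x\Big)$$
depends only on the shape of $\psi(B_i)$, and the attraction and repulsion are
$$A=\frac1a\sum_{i\neq j}\sum_{x\in B_i,\,x'\in B_j}p(x,x')\|\psi_x-\psi_{x'}\|^2,\qquad R=\frac1a\sum_x\log\Big(1+\frac{\Zout_x}{\Zin_x}\Big).$$

\textit{Step 1: the variance of a cluster.} Let $V_i=\frac1a\sum_{x\in B_i}\|\psi_x-y_i\|^2$. We claim that
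\begin{equation}\label{eq:coercive}
L_i\geq a(\log a-C+V_i/C).
\end{equation}
For $x\in B_i$ and any probability vector $\mu\leq C/a$ on $B_i\setminus\{x\}$, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\log\Zin_x\geq\log a-C-\sum_{x'}\mu(x')\|\psi_x-\psi_{x'}\|^2.
\end{equation}
There are no $d+2$ distinct equidistant points in $\R^d$. By compactness there is $c_d>0$ such that any $v_1,\dots,v_{d+2}\in\R^d$ satisfy
$$\sum_k\min_{l\neq k}\|v_k-v_l\|^2\leq\frac{1-c_d}{d+1}\sum_k\sum_{l\neq k}\|v_k-v_l\|^2.$$
Choose a uniformly random $(d+1)$-subset of $B_i\setminus\{x\}$, and let $\nu_x$ be the law of its element whose image is closest to $\psi_x$, with ties broken arbitrarily. Then $\nu_x\leq(d+1)/(a-1)$. Averaging the last inequality over all $(d+2)$-subsets of $B_i$ yields
$$\sum_{x\in B_i}\sum_{x'\in B_i\setminus\{x\}}\Big(\frac1{a-1}-\nu_x(x')\Big)\|\psi_x-\psi_{x'}\|^2\geq2c_d\,aV_i.$$
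Let $\tilde p(x,\cdot)$ be $p(x,\cdot)$ conditioned on $B_i$, so that $0\leq\tilde p-p\leq Cn^{-4}/a$ there. By \eqref{eq:p} and $a\geq3$, the vector $\mu=\tilde p(x,\cdot)+\frac19(\nu_x-\frac1{a-1})$ is nonnegative and can be used in \eqref{eq:gibbs}. Summing over $x$ gives $L_i\geq a(\log a-C)+(\frac29c_d-Cn^{-4})aV_i$, which proves \eqref{eq:coercive}.

By \eqref{eq:p} and convexity,
\begin{equation}\label{eq:Alower}
A\geq e^{-(\delta_{ij}+2)^2}\|y_i-y_j\|^2\qquad\text{for all }i\neq j.
\end{equation}
Since $R\geq0$, it follows from \eqref{eq:coercive} and \eqref{eq:Alower} that $L$ and each $L_i$ attain their minima. A cluster collapsed to a point has $L_i=a\log(a-1)$. Hence $L_i\leq\min L_i+a$ implies $V_i\leq C_1$, for a constant $C_1=C_1(d)$.

\medskip
\textit{Step 2: there are no outliers.} Suppose that $\psi$ minimizes $L$, that all $V_j\leq C_1$, and that $A+R\leq1$. Choose $i$ and $x\in B_i$ to maximize $u=\|\psi_x-y_i\|$, and move the single point $\psi_x$ to $y_i$. Before the move, Jensen's inequality gives
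$$\Zout_{x'}\geq ae^{-\|\psi_{x'}-y_i\|^2-V_i}\quad(x'\notin B_i),\qquad\Zin_{x'}\geq(a-1)e^{-\|\psi_{x'}-y_i\|^2-3V_i}\quad(x'\in B_i),$$
where the second bound uses $\|\psi_{x'}-y_i\|^2\leq aV_i$. Since $\Zin_{x'}\leq a$, and both $s/(1+s)$ and $\min(1,s)$ are at most $2\log(1+s)$, we obtain
\begin{equation}\label{eq:jensen}
\sum_{x'\neq x}\frac{e^{-\|\psi_{x'}-y_i\|^2}}{Z_{x'}}\leq C+CR,\qquad\sum_{x'\notin B_i}e^{-\|\psi_{x'}-y_i\|^2}\leq CaR.
\end{equation}
The move affects four groups of terms of $L$.
\begin{itemize}
\item The sum $\sum_{x'\in B_i\setminus\{x\}}p(x',x)\|\psi_x-\psi_{x'}\|^2$ was at least $u^2/6$ and becomes at most $6V_i$.
\item The quantity $\sum_{x'\in B_i\setminus\{x\}}p(x,x')\|\psi_x-\psi_{x'}\|^2+\log Z_x$ was at least $\log a-C-Cn^{-4}u^2$, by \eqref{eq:gibbs} with $\mu=\tilde p(x,\cdot)$. It becomes at most $\log a+C$, by \eqref{eq:jensen}.
\item The sum $\sum_{x'\neq x}\log Z_{x'}$ increases by at most $C$, by \eqref{eq:jensen}.
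\item The term $aA$ increases by at most $24\sum_{j\neq i}e^{-\delta_{ij}^2}u(\|y_i-y_j\|+u)$. By \eqref{eq:Alower} we have $e^{-\delta_{ij}^2}\|y_i-y_j\|\leq e^{-\delta_{ij}^2/3}\leq n^{-5/3}$, so this is at most $Cn^{-2/3}(u+u^2)$.
\end{itemize}
Minimality gives $u^2/6\leq C+Cn^{-2/3}(u+u^2)$, and so $u\leq b$ for a constant $b=b(d)$. The same argument, with the other clusters deleted, gives this bound for every minimizer of a single $L_i$.

\medskip
\textit{Step 3: estimates for localized embeddings.} Consider any embedding in which each cluster lies within $b$ of its center $z_i$. Minkowski's inequality gives
\begin{equation}\label{eq:AE}
\big|\sqrt A-\sqrt{E(z)}\big|\leq2b\sqrt{nw}.
\end{equation}
For $x\in B_i$, the contribution of $B_j$ to $\Zout_x/\Zin_x$ is at least $e^{-(\|z_i-z_j\|+2b)^2}$. If the centers are $h/4$-separated, it is at most $Ce^{-(\|z_i-z_j\|-2b)^2}$. In that case, put $\beta=2b+1$ and $r_i(z)=\min_{j\neq i}\|z_i-z_j\|$. Summing over annuli and using that $h$ is large,
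\begin{equation}\label{eq:tail}
2\sum_{j\neq i}Ce^{-(\|z_i-z_j\|-2b)^2}\leq e^{-(r_i(z)-\beta)^2},\qquad\text{and so}\qquad R\leq\sum_ie^{-(r_i(z)-\beta)^2}.
\end{equation}

\textit{Step 4: comparison.} A \emph{test embedding} consists of translated minimizers of the $L_i$. A global minimizer of $L$ satisfies
\begin{equation}\label{eq:test}
\frac1a\sum_i(L_i-\min L_i)+A+R\leq A_{\mathrm{test}}+R_{\mathrm{test}}.
\end{equation}
Put the test centers on a cubic lattice of spacing $2h$, inside a cube of side $Chn^{1/d}$. By Step 3 and $n^4\leq12e^{h^2}$, the right side is at most $Ch^2n^3e^{-h^2}\leq e^{-h^2/5}$. The hypotheses of Step 2 therefore hold, and each cluster of a global minimizer lies within $b$ of its center. Moreover $\log(1+e^{-(r_i+2b)^2})\leq R\leq e^{-h^2/5}$, so
$$r_i\geq h/3\qquad\text{for all }i.$$

\subsection{Moving whole clusters}
From now on we fix a global minimizer with centers $y_i$. Translating cluster $i$ by a vector $v_i$ leaves $L_i$ unchanged. The attraction is a quadratic function of the translations:
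\begin{equation}\label{eq:quad}
A_{\mathrm{new}}-A=2\sum_iw_i\langle y_i-m_i,v_i\rangle+E(v),\qquad E(v)\leq2w\sum_i\|v_i\|^2.
\end{equation}
Here $m_i$ is the position of the $i$-th center that minimizes $A$ when the other clusters stay fixed. We write $t_i=\|y_i-m_i\|$ and call $f_i=w_it_i$ the \emph{force} on cluster $i$.

Suppose we translate the clusters in a set $S$ so that afterwards each of their centers is at distance at least $\rho\geq h/4$ from every other center. We claim that
\begin{equation}\label{eq:move}
A_{\mathrm{new}}-A\geq e^{-(r_j+\beta)^2}-\#S\,e^{-(\rho-\beta)^2}\qquad\text{for every }j\in S.
\end{equation}
To see this, first delete from $R$ the interactions between all pairs of clusters that meet $S$. All the ratios $\Zout_x/\Zin_x$ are at most $1$ by \eqref{eq:tail}, and $\log(1+s)$ has slope at least $1/2$ on $[0,1]$. So the terms with $x\in B_j$ alone lower $R$ by at least $\frac12e^{-(r_j+2b)^2}\geq e^{-(r_j+\beta)^2}$. Restoring the interactions at the new positions raises $R$ by at most $\#S\,e^{-(\rho-\beta)^2}$, again by \eqref{eq:tail}. Since $A+R$ cannot decrease, \eqref{eq:move} follows.

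Take $S=\{j\}$. For every point $z$ at distance at least $2h$ from all $y_k$ with $k\neq j$, we get
\begin{equation}\label{eq:single}
e^{-(r_j+\beta)^2}\leq w_j\big(\|z-m_j\|^2-t_j^2\big)+w/2.
\end{equation}
By comparing volumes, some such $z$ has $\|z-m_j\|\leq2hn^{1/d}$. Thus $e^{-(r_j+\beta)^2}\leq5h^2n^{2/d}w=5h^2e^{-r_*^2}$. As $r_*\geq h/2$, this gives $r_j\geq r_*-C$ and completes the proof of Proposition \ref{prop:loc}.

We record a second consequence. If $f_j\geq w$, then $t_j\geq1$ and $w_jt_j^2\geq w$, so \eqref{eq:single} fails for every $z\in B(m_j,t_j/2)$. This ball is then covered by the balls of radius $2h$ around the centers. Therefore
\begin{equation}\label{eq:full}
f_j\geq w\quad\Longrightarrow\quad B\big(y_j,\tfrac32t_j+2h\big)\ \text{contains at least}\ (t_j/4h)^d\ \text{centers.}
\end{equation}

\subsection{Proof of the Main Theorem}
A loose neighborhood can be repacked with a larger spacing, so it can be compressed only if a large force acts on it. The repacking also leaves a spare site, as in the theory of saturated packings \cite{FKK}. A cluster under a large force would move to such a site if that brought it closer to where it is pulled. This confines the loose neighborhoods with a given force to a set that behaves like a hypersurface, and we can count them.

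\begin{proof}
Write $X\preceq Y$ for $X\leq e^{Ch}Y$. We must show that $\sum_{i\text{ loose}}e^{-r_i^2}\preceq nw$. Clusters with $r_i>h$ contribute at most $nw$, so we consider only loose clusters with $r_i\leq h$. Put
$$C_0=6d(2\beta+3),\qquad\lambda=\Big(\frac{M+1}{\Delta}\Big)^{1/d}+2,\qquad\ell=\lambda h.$$
Note that $M\preceq1$ and $\ell\preceq1$.

\medskip
\textit{Step 1: repacking.} For every loose cluster, \eqref{eq:adm} and $\rho_i\geq h/3$ give
\begin{equation}\label{eq:room}
\frac{2\ell_i}{\lambda}\geq\frac{(1-\varepsilon)^{-1/d}}{1+3M^{-1/d}}\,\rho_i\geq\Big(1+\frac{\varepsilon}{2d}\Big)\rho_i\geq\rho_i+2\beta+3.
\end{equation}
Let $\ell'=\min(\ell_i,\ell)$ and $\rho=2\ell'/\lambda$. Among the $M$ clusters closest to $i$, let $S_i$ consist of those whose centers are within $\ell'$ of $y_i$. All other centers are at distance at least $\ell'$ from $y_i$. By the Lemma, $B(y_i,\ell'-\rho)$ contains $\Delta(\lambda-2)^d=M+1$ points that are $\rho$-separated. We call them the \emph{sites} of $i$.

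Some $j\in S_i$ satisfies $r_j\leq r_i$ and $\rho\geq r_j+2\beta+3$. If $\ell_i\leq\ell$, take a member of a pair at distance $\rho_i$ and use \eqref{eq:room}. Otherwise $\rho=2h$, and we take $j=i$. For this $j$,
$$(M+1)e^{-(\rho-\beta)^2}\leq(M+1)e^{-2h}e^{-(r_j+\beta)^2}\leq\tfrac12e^{-(r_j+\beta)^2}.$$
By \eqref{eq:move}, whenever we move the clusters of $S_i$, together with at most one further cluster, to distinct sites of $i$, we have
\begin{equation}\label{eq:repack}
A_{\mathrm{new}}-A\geq\tfrac12e^{-(r_i+\beta)^2}.
\end{equation}
Let $F_i=\max_{j\in S_i}f_j$, attained at $j(i)$. If only $S_i$ moves, each displacement is at most $2\ell$, and \eqref{eq:quad} gives
\begin{equation}\label{eq:cost}
A_{\mathrm{new}}-A\leq4M\ell F_i+8M\ell^2w.
\end{equation}
Hence $e^{-r_i^2}\preceq F_i+w$, and it remains to prove that $\sum_iF_i\preceq nw$.

The clusters with $F_i<100\ell w$ contribute $\preceq nw$. We divide the rest into dyadic classes
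$$I=\{i:\ F\leq F_i<2F,\ \ T\leq t_{j(i)}<2T\},\qquad F\geq100\ell w.$$
A nonempty class has $F\leq2wT$, and so $T\geq50\ell$. It also has $T\leq4hn^{1/d}$, by \eqref{eq:full}. The number of classes is thus at most $C\log^2(hn)\preceq1$. Since $\sum_{i\in I}F_i\leq4wT\,\#I$, it suffices to show that
\begin{equation}\label{eq:class}
\#I\preceq n/T.
\end{equation}

\textit{Step 2: an exterior ball condition.} Put $s=20M\ell$. We claim that
\begin{equation}\label{eq:ball}
\|y_k-m_{j(i)}\|\geq\|y_i-m_{j(i)}\|-s\qquad\text{for all }i,k\in I.
\end{equation}
Write $j=j(i)$. If $j\in S_k$, then $\|y_i-y_k\|\leq2\ell$ and the claim is clear. Otherwise move $S_k$ and $j$ to the sites of $k$, and let $z$ be the new center of $j$. Since $\|z-y_k\|\leq\ell$ and $\|y_j-y_i\|\leq\ell$, it is enough to prove that $t_j-\|z-m_j\|\leq17M\ell$.

We may assume $\|z-m_j\|\leq t_j$, so that $\|v_j\|\leq2t_j$. In \eqref{eq:quad}, the motion of $j$ alone contributes $w_j(\|z-m_j\|^2-t_j^2)$. The motion of $S_k$ alone is bounded by \eqref{eq:cost}. The mixed terms $-2\sum_{l\in S_k}w_{jl}\langle v_j,v_l\rangle$ are at most $8\ell f_j$. By \eqref{eq:repack},
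$$0\leq-f_j\big(t_j-\|z-m_j\|\big)+4M\ell F_k+8M\ell^2w+8\ell f_j.$$
Divide by $f_j=F_i$, and use $F_k\leq2F_i$ and $100\ell w\leq F_i$. This proves \eqref{eq:ball}.

\medskip
\textit{Step 3: counting.} Let $e_i$ be the unit vector from $y_i$ toward $m_{j(i)}$. The distance $H$ between these points is at least $T-\ell\geq T/2$, and \eqref{eq:ball} implies $\|y_k-m_{j(i)}\|^2\geq H^2-2sH$. Expanding the square, we find
\begin{equation}\label{eq:cone}
\langle y_k-y_i,e_i\rangle\leq s+\|y_k-y_i\|^2/T\qquad(i,k\in I).
\end{equation}
Tile $\R^d$ by cubes of diameter $T/4$ and fix one cube. Split the members of $I$ with centers in it into at most $C$ groups, such that in each group all $e_i$ are within $1/4$ of one unit vector $e$. For each group, cover the cube by $CT^{d-1}$ cylinders parallel to $e$ whose cross-sections have diameter at most $1$.

Let $i$ and $k$ belong to the same group and the same cylinder, ordered so that $v=y_k-y_i$ has $\langle v,e\rangle\geq0$. Then $\langle v,e_i\rangle\geq\frac34\|v\|-1$, while \eqref{eq:cone} gives $\langle v,e_i\rangle\leq s+\frac14\|v\|$. Hence $\|v\|\leq2s+2$. As the centers are $1$-separated, the cylinder contains at most $Cs^d\preceq1$ members of the group. Each cube therefore contains $\preceq T^{d-1}$ members of $I$.

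On the other hand, by \eqref{eq:full}, a cube that contains a member of $I$ has at least $(T/4h)^d$ centers within distance $4T$. Each center is that close to at most $C$ cubes, so there are $\preceq n/T^d$ such cubes. This proves \eqref{eq:class}, and with it the first assertion of the theorem. The second follows from Markov's inequality and Proposition \ref{prop:loc}, after increasing $C$.
\end{proof}

\subsection{The spectral gap}
\begin{proof}[Proof of Theorem \ref{thm:gap}]
(i) Since the centers are $1$-separated, $E(y)\geq\gamma wn^{1+2/d}/C$. By hypothesis this exceeds $(8bh)^2nw$. Translate the clusters so that $y_i$ becomes $(1-1/h)y_i$. By \eqref{eq:AE}, the attraction falls by at least $E(y)/4h$, so the new repulsion must be at least this large. By \eqref{eq:tail}, treating $r_i\leq2h$ and $r_i>2h$ separately, and then by Theorem \ref{thm:main},
$$\gamma n^{2/d}\cdot nw\preceq\sum_ie^{-((1-1/h)r_i-\beta)^2}\preceq nw+\sum_ie^{-r_i^2}\preceq nw+\sum_{i\text{ close-packed}}e^{-r_i^2}.$$
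If the constant in the hypothesis is large enough, the term $nw$ can be absorbed on the left. By Proposition \ref{prop:loc}, each term of the last sum is $\preceq e^{-r_*^2}=n^{2/d}w$. The sum thus has at least $e^{-Ch}\gamma n$ terms.

\medskip
(ii) Let $\varrho=\frac12r_*(n/\Delta)^{1/d}$. Consider any sequence of $(r_*-C)$-separated sets of $n$ points, rescaled by $1/\varrho$. By the Lemma, each weak limit of their empirical measures has density at most $1/|B(0,1)|$. Among probability measures with this bound, the uniform measure on $B(0,1)$ is the only one supported in that ball. It is also the only one with second moment at most $d/(d+2)$.

By the Lemma, the ball $B(0,(1+\beta/r_*)\varrho)$ contains $n$ points $z_k$ that are $(r_*+\beta)$-separated. By the previous paragraph, $\sum_k\|z_k\|^2=(\frac d{d+2}+o(1))n\varrho^2$. If we assign the clusters to these points by a uniformly random permutation, the expected value of $E$ is at most $\frac n{n-1}w\sum_k\|z_k\|^2$. Fix an assignment that achieves this bound. The corresponding test embedding has $R\leq ne^{-r_*^2}=o(nw\varrho^2)$. From \eqref{eq:AE} and \eqref{eq:test} we conclude that
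$$\gamma w\sum_i\|y_i-\bar y\|^2\leq E(y)\leq\Big(\frac d{d+2}+o(1)\Big)nw\varrho^2.$$
As $\gamma\to1$, the empirical measure of the points $(y_i-\bar y)/\varrho$ converges to the uniform measure on $B(0,1)$. This proves the first assertion.

Now fix $M$ and $\varepsilon$, and suppose that a positive proportion of the clusters are loose along a subsequence. Let $r'=r_*-C$ be the separation from Proposition \ref{prop:loc}. By \eqref{eq:room}, the open ball of radius $\lambda r'/2$ around a loose center contains at most $M$ centers. By the Lemma we can replace them with $M+1$ points and keep the whole set $r'$-separated. We can select a number proportional to $n$ of disjoint such balls inside $B(\bar y,(1+o(1))\varrho)$. After the replacements, this ball contains an $r'$-separated set of at least $(1+\eta)n$ points for some fixed $\eta>0$, which contradicts the Lemma.
\end{proof}

\subsection{Grids}
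\begin{proof}[Proof of Theorem \ref{thm:grid}]
Implicit constants may now depend on $D$ and $\kappa$. For adjacent grid points, $w_{ij}=(1+o(1))w_0$ with $w_0=\frac{2a}{a-1}n^{-\kappa}$. All other affinities are $O(n^{-2\kappa})$. So $h^2=\kappa\log n+O(1)$, and the Cauchy--Schwarz inequality along grid paths gives, uniformly in $z$,
\begin{equation}\label{eq:gridE}
E(z)=(1+o(1))\,w_0\sum_{i\sim j}\|z_i-z_j\|^2,
\end{equation}
where the sum runs over the edges of the grid. Let $\Omega=(0,1)^D$. Call $u\in H^1(\Omega;\R^d)$ \emph{admissible} if $|u^{-1}(U)|\leq|U|$ for all Borel sets $U\subset\R^d$, and let $J$ be the infimum of $\int_\Omega\|\nabla u\|^2$ over admissible maps. A coordinate projection shows that $J\leq d$, and the Poincar\'e inequality shows that $J>0$. Put
$$r^2=h^2-\Big(\frac2d-\frac2D\Big)\log n,\qquad G=w_0N^{D-2}(n/\theta)^{2/d}.$$
Then $ne^{-r^2}=O(G)$ and $nw=o(G)$. We will show that the minimizer satisfies
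\begin{equation}\label{eq:gridupper}
E(y)\leq(J+o(1))\,r^2G.
\end{equation}

Assume this for the moment, and suppose that only $o(n)$ clusters are close-packed along some sequence of inputs. Divide $\Omega$ into $n$ equal cubes, and let $u_n$ equal $(y_i-\bar y)/(h(n/\theta)^{1/d})$ on the $i$-th cube. By \eqref{eq:gridE} and \eqref{eq:gridupper},
$$\limsup N^{2-D}\sum_{i\sim j}\|u_n(i)-u_n(j)\|^2\leq J\lim\frac{r^2}{h^2}<J.$$
By Rellich's theorem for the multilinear interpolants, a subsequence converges in $L^2$ to some $u\in H^1$. The difference quotients converge weakly, so $\int\|\nabla u\|^2<J$. By Theorem \ref{thm:main}, all but $o(n)$ values of $u_n$ are $(1-o(1))(\theta/n)^{1/d}$-separated. The Lemma then gives $|u^{-1}(U)|\leq|U|$ for every open ball $U$, and hence for every Borel set. So $u$ is admissible, contradicting the definition of $J$.

To prove \eqref{eq:gridupper}, we sample an admissible map on a randomly deformed grid. Fix a small $\eta>0$ and an admissible $u$ with $\int\|\nabla u\|^2\leq J+\eta$. By Poisson summation, there is $\tau$ such that every Gaussian density on $\R^D$ with covariance $\tau'^2I_D$, where $\tau'^2\geq\tau^2/2$, has $\mathbb Z^D$-periodization at most $1+\eta$. Choose an integer $K\geq2$ with $2D\tau^2/K\leq\eta$. With independent standard Gaussian vectors $\zeta_k\in\R^D$, put
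$$g_i=\tau K^{-D/2}\sum_{k\in i+\{0,\dots,K-1\}^D}\zeta_k,\qquad\xi_i=\frac{i+(\log N)(1,\dots,1)+g_i}{N'},$$
where $N'=N+1+2\log N$. With probability $1-o(1)$, all $\xi_i$ lie in $\Omega$.

For a coordinate vector $e$, the increment $v=e+g_{i+e}-g_i$ has mean $e$ and covariance $(2\tau^2/K)I_D$. If $\xi_i,\xi_{i+e}\in\Omega$, then almost surely
$$\|u(\xi_{i+e})-u(\xi_i)\|^2\leq N'^{-2}\int_0^1\|\nabla u(\xi_i+tv/N')\,v\|^2\,dt.$$
Extend $\nabla u$ by zero outside $\Omega$. The joint law of $(g_i,v)$ does not depend on $i$. The part common to $g_i$ and $g_{i+e}$ is independent of their remaining summands and has covariance $\tau^2(1-1/K)I_D$. We integrate over that part first and sum over $i$ with the periodization bound. This shows that the expectation of $\sum_{i\sim j}\|u(\xi_i)-u(\xi_j)\|^2$, on the event that all $\xi_i\in\Omega$, is at most $(1+\eta)^2N'^{D-2}(J+\eta)$. By Markov's inequality, with probability bounded away from zero, all $\xi_i$ lie in $\Omega$ and
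\begin{equation}\label{eq:sample}
\sum_{i\sim j}\|u(\xi_i)-u(\xi_j)\|^2\leq(1+\eta)^3N'^{D-2}(J+\eta).
\end{equation}

Let $z_i'=(r+\beta)((1+4\eta)n/\theta)^{1/d}u(\xi_i)$. Tile $\R^d$ by cubes of side $s(r+\beta)$, where $s=\log^2n$. By the Lemma there is an $(r+\beta)$-separated set with at least $\theta(s-1)^d$ points in each cube. By admissibility and the periodization bound, the expected number of the $z_i'$ in a cube is at most
$$(1+o(1))\,\frac{1+\eta}{1+4\eta}\,\theta s^d.$$
Within each of the $K^D$ residue classes of $i$ modulo $K$, the $\xi_i$ are independent. Bernstein's inequality, applied to each class, shows that a given cube receives more than $\theta(s-1)^d$ points with probability at most $e^{-c's^d}$, where $c'>0$ does not depend on $n$. Chebyshev's inequality gives $\max_i\|u(\xi_i)\|\leq n$ with probability $1-o(1)$, so only polynomially many cubes matter. There is therefore a realization in which \eqref{eq:sample} holds and no cube receives more than $\theta(s-1)^d$ points.

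Move each $z_i'$ to its own point $z_i$ of the separated set in the same cube. The displacements are $O(\log^3n)$, and $nw\log^6n=o(G)$ because $D>d$. Hence $E(z)\leq(J+O(\eta))r^2G$. The test embedding with centers $z_i$ has $R\leq ne^{-r^2}=o(r^2G)$. Now \eqref{eq:AE} and \eqref{eq:test} give \eqref{eq:gridupper}, since $\eta$ was arbitrary.
\end{proof}

\subsection{The lattices}
\begin{proof}[Proof of Proposition \ref{prop:lattice}]
Suppose there are counterexamples with $\rho=1$, fixed $\eta$, and $\varepsilon\to0$. In each, move the origin to a uniformly random point of the ball. The radii tend to infinity, so by the Lemma a subsequence converges in law to a stationary random $1$-separated set $Y$ of intensity $\theta$. No realization has density above $\theta$, so by the ergodic theorem $Y$ has density $\theta$ almost surely. It suffices to show that $Y$ is almost surely congruent to $\Lambda_d$. Indeed, the probability that the origin falls within $1/2$ of an exceptional point then tends to $0$, whereas it is at least $\eta(1-\varepsilon)\Delta$.

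For $d=2$, every Voronoi cell of a $1$-separated set has area at least $\sqrt3/2=1/\theta$, with equality only for the regular hexagon of inradius $1/2$ \cite{FT}. Under the Palm distribution of $Y$, the mean area of the cell of the origin is $1/\theta$. So all cells are such hexagons, and $Y$ is a hexagonal lattice.

For $d=8,24$ we follow the uniqueness argument of Cohn and Elkies \cite{CE}. Rescale so that the separation is $\rho_8=\sqrt2$ or $\rho_{24}=2$, which makes the intensity $1$. By \cite{V,CKMRV} (see also \cite[Lemma 2.2]{BRR}), there is a radial Schwartz function $g$ with $g(0)=\widehat g(0)=1$ and $\widehat g\geq0$, such that $g(z)\leq0$ for $\|z\|\geq\rho_d$, with equality only if $\|z\|^2\in2\mathbb Z$. The covariance measure of $Y$ is positive definite, so the Palm expectation of $\sum_{z\in Y}g(z)$ is at least $\widehat g(0)=g(0)$. Hence all squared distances in $Y$ are almost surely even integers.

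It follows that $Y-Y$ generates an even lattice $\Lambda$. Its squared covolume is a positive integer, and one of its cosets contains $Y$, which has density $1$. So $\Lambda$ is unimodular. The points of this coset that are missing from $Y$ form a stationary set of density zero, which is almost surely empty. Thus $Y$ is a translate of an even unimodular lattice with minimal distance at least $\rho_d$. The only such lattices are $E_8$ and the Leech lattice \cite{CS}.
\end{proof}

\end{document}
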